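\documentclass[letterpaper,10pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Learned low-fidelity models beat the Monte Carlo rate for stable polynomial equations with any number of uncertain inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Context-aware multi-fidelity Monte Carlo methods divide a budget between training low-fidelity models and sampling, on the assumption that the error of the trained models decays at a known rate. When there are many uncertain inputs, the established theory supplies algebraic rates only if the inputs decrease in importance. This work removes that condition. We consider any uniformly stable system of polynomial equations whose coefficients depend affinely on independent bounded inputs. With $n$ high-fidelity operations we train a low-fidelity model that has a known mean, costs at most $n$ arithmetic operations, and has mean-squared error $O(n^{-\alpha})$. We also construct an unbiased estimator with mean-squared error $O(n^{-1-\alpha})$ from $n$ high-fidelity outputs alone. The exponent $\alpha>0$ and the constants depend only on the degree and the stability constant $\kappa$ of the equations. They do not depend on the number of inputs, their distributions, or the state dimension. For linear systems, the best possible exponent has order $1/\kappa$, and order $1/\sqrt\kappa$ in the positive definite case. Sparse polynomials, standard reduced bases, and linear quadrature rules, including randomized quasi-Monte Carlo, provably give no algebraic gain in this generality. If the polynomial structure is replaced by holomorphy of the output, then no algorithm does.
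\end{abstract}

\section{Introduction}

Monte Carlo estimation is the default tool for propagating many uncertain inputs through a numerical model, because its mean-squared error (MSE) decays like $n^{-1}$ in the number $n$ of simulations whatever the number of inputs. Multi-fidelity methods lower this error by using cheap models as control variates \cite{PWG16}. If the cheap models have to be trained, then the benefit depends on how quickly they improve with the training effort.

The context-aware estimators of Peherstorfer \cite{Pe19} and Farca\c{s} et al.\ \cite{FPNJB} balance training against sampling once this accuracy rate and a cost rate are given. In \cite{FPNJB}, the rates are assumed and then fitted to pilot runs, for problems with nine and twelve inputs. This leaves open whether a useful rate exists at all when the inputs are numerous and none is known to matter less than the others. The experiments in \cite{FPNJB} suggest a reason for optimism: models that predict poorly can still reduce variance.

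In this work, we prove that a rate always exists if the high-fidelity model is a stable system of polynomial equations with affine, independent, bounded inputs. Examples are well-conditioned linear systems of any kind and nonsingular solution branches of equations with quadratic nonlinearities. Theorem~\ref{thm:rates} gives an explicit training procedure with dimension-independent accuracy and cost rates. Theorem~\ref{thm:outputs} attains the corresponding MSE from outputs alone. Together with the lower bound in Theorem~\ref{thm:lower}, it shows that for linear systems with condition number at most $\kappa$, where $\kappa\ge9$, the optimal MSE $e_n$ from $n$ outputs, in the worst case over all dimensions and input laws, satisfies
\[
C^{-1}n^{-1-25/\kappa}\le e_n\le C\,n^{-1-1/(120\kappa)}.
\]
The same holds with $\sqrt\kappa$ in place of $\kappa$ for symmetric positive definite systems. Our low-fidelity model is an average of small projected models. Each is trained on complex perturbations of one random input and is then recentered to the input distribution. None of them needs to approximate the state.

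Algebraic rates that do not depend on the number of inputs are known for sparse polynomials \cite{CDS11,CCS15} and quasi-Monte Carlo rules \cite{KSS12}, and they transfer to reduced bases \cite{Bi11}; see \cite{DNPS26,SWZ26} for recent developments. To our knowledge, all published results of this type for parametric equations require the influence of the inputs to decay. A particularly weak requirement is due to Bachmayr, Cohen and Migliorati \cite{BCM17}. If a diffusion problem stays uniformly elliptic when input $j$ is amplified by $\rho_j>1$, and $(1/\rho_j)\in\ell^q$, then $n$ Legendre polynomials give the $L_2$ error $O(n^{-1/q})$. This rate vanishes with the decay. Optimality results for learned control variates on Sobolev classes \cite{BCLY23} have gains that vanish as the dimension grows.

The closest results without decay come from learning theory. Bounded polynomials of degree $k$ on the Boolean cube are close to functions of few variables \cite{DFKO07}, and they can be learned to accuracy $\varepsilon$ from a number of samples that scales like $\varepsilon^{-O(k)}\log d$ in dimension $d$ \cite{EI22}. The work \cite{ADEP24} sharpens this for products of matrices that depend on disjoint groups of variables, but retains the power $\varepsilon^{-k}$. Solutions of equations require $k$ of order $\log(1/\varepsilon)$, so these bounds give no algebraic rate. Our main step replaces $\varepsilon^{-O(k)}$ by $2^{O(k)}\varepsilon^{-O(1)}$ for the polynomials that arise from equations. Other ideas that we borrow are credited where they are used.

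Section~\ref{sec:prelim} recalls context-aware estimation. Section~\ref{sec:main} constructs the low-fidelity models and estimators. Section~\ref{sec:lower} proves the lower bounds and shows that the usual types of low-fidelity models cannot give the same guarantees.

\section{Preliminaries}\label{sec:prelim}

\subsection{Monte Carlo estimation with a trained low-fidelity model}

Let $\Xcal=[-1,1]^d$, and let $\Theta\in\Xcal$ have independent components and law $\pi$. No density is required. The high-fidelity model $f^{(0)}:\Xcal\to\R$ has mean $\mu_0$, which we want to estimate, and variance $\sigma_0^2$.

We allow a low-fidelity model $f^{(1)}$ to result from random training and to draw fresh random numbers at each call. Let $\mu_1$ be the mean of $f^{(1)}(\Theta)$ given the training. If $\mu_1$ is known, then $m$ new independent inputs $\theta^{(i)}\sim\pi$ give the unbiased estimator
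\begin{equation}\label{eq:cv}
\hat E=\mu_1+\frac1m\sum_{i=1}^m\bigl(f^{(0)}(\theta^{(i)})-f^{(1)}(\theta^{(i)})\bigr),
\qquad
\MSE[\hat E]\le\frac1m\,\E|f^{(0)}(\Theta)-f^{(1)}(\Theta)|^2 .
\end{equation}
For fixed training, the correlation coefficient $\rho_1$ of the two models satisfies
\begin{equation}\label{eq:corr}
\sigma_0^2(1-\rho_1^2)=\min_{\beta_0,\beta_1\in\R}\E|f^{(0)}(\Theta)-\beta_0-\beta_1f^{(1)}(\Theta)|^2 .
\end{equation}

\subsection{Context-aware estimation with assumed rates}

Let one high-fidelity evaluation cost one unit. In the algebraic setting of \cite{Pe19,FPNJB}, a model $f_n^{(1)}$ trained with $n$ units is assumed to have correlation $\rho_1(n)$ and evaluation cost $w_1(n)$ with
\begin{equation}\label{eq:assumed}
1-\rho_1^2(n)\le c_1n^{-\alpha},\qquad w_1(n)\le c_2n^\beta .
\end{equation}
For a budget $p$, one then minimizes $(c_1n^{-\alpha}+c_2n^\beta)/(p-n)$ over $n$. Our aim is to derive rates of the form \eqref{eq:assumed} from the well-posedness of the high-fidelity model.

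\section{Context-aware learning for stable polynomial equations}\label{sec:main}

We expand the high-fidelity output into polynomials that are computed by small trees. We then reduce each tree locally, recenter the local models, and average them.

\subsection{Setup}

Norms of vectors are Euclidean, and the norm of a multilinear map is its supremum over unit vectors. Fix an integer $M\ge1$ and a number $\kappa\ge2$. The state $u\in\R^N$ solves
\[
G(\theta,u):=\sum_{r=0}^M G_r(\theta)[u,\dots,u]=0 .
\]

\begin{assumption}\label{as:structure}
Each $G_r(\theta):(\R^N)^r\to\R^N$ is symmetric and $r$-linear, depends affinely on $\theta$, and has norm at most $1$ for all $\theta\in\Xcal$.
\end{assumption}

\begin{assumption}\label{as:stable}
There is a continuous solution $u:\Xcal\to\R^N$ with $\|u(\theta)\|\le1$ and $\|\partial_uG(\theta,u(\theta))^{-1}\|\le\kappa$ for all $\theta\in\Xcal$. The output is $f^{(0)}(\theta)=c^Tu(\theta)$ with $\|c\|\le1$.
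\end{assumption}

Let $\Fcal(M,\kappa)$ be the class of these models, for all $d$ and $N$. For $M=1$ we write $A=G_1$, and $\Fcal^+(\kappa)\subset\Fcal(1,\kappa)$ is the subclass in which $A(\theta)$ is symmetric positive definite. The letter $C$ and the $O(\cdot)$ notation stand for constants that depend only on $M$ and $\kappa$, unless stated otherwise.

The bounds by $1$ are normalizations, and Assumption~\ref{as:stable} describes a branch of nonsingular solutions in the sense of \cite{BRR80}. Consider, for example, the thermal block of \cite{FPNJB} with conductivities in $[1,10]$. In a basis that is orthonormal for the energy inner product with conductivity $10$, and after scaling the load and the output, it belongs to $\Fcal^+(10)$ for every mesh and any number of blocks. Inf-sup stable linear problems have $M=1$. Nonsingular steady Navier--Stokes flows and simple real eigenpairs have $M=2$.

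A \emph{high-fidelity operation} is one of the following:
\begin{itemize}
\item evaluating $u(\theta)$ and $f^{(0)}(\theta)$;
\item applying $G_r(\theta)$, the inverse Jacobian at $\theta=0$, or an adjoint of one of these;
\item computing the $d+1$ coefficients of $\theta\mapsto y^TG_r(\theta)[x_1,\dots,x_r]$ for given vectors;
\item performing $O(N+d)$ arithmetic operations.
\end{itemize}
These are the operations of a simulation code with adjoint sensitivities. We charge one unit for each, and we charge $1/W$ units for a single arithmetic operation, where $W\ge1$ measures the expense of the code. Drawing a scalar random number counts as an arithmetic operation. The moments of each $\Theta_j$ are known.

\subsection{Expansion of the output into trees}

A \emph{tree of size $k$} is a rooted tree with at most $k$ nodes, each having at most $M$ children. A node $v$ with $r$ children $v_1,\dots,v_r$ carries an $r$-linear map $T_v(\theta)$ into $\R^N$ that is affine in $\theta$ and has norm at most $1$ on $\Xcal$. Its state, and the output of the tree, are
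\[
u_v(\theta)=T_v(\theta)[u_{v_1}(\theta),\dots,u_{v_r}(\theta)],\qquad g(\theta)=c^Tu_{\mathrm{root}}(\theta).
\]
Thus $g$ is a polynomial of degree at most $k$. Every node may depend on all inputs.

\begin{lemma}\label{lm:trees}
There are $K\ge2$ and $\delta\in(0,1]$, depending only on $M$ and $\kappa$, with the following property. For $f^{(0)}\in\Fcal(M,\kappa)$ and $k\ge1$, there are at most $K^k$ trees of size $k$, with outputs $g_t$, and real weights $\gamma_t$ such that
\[
\sup_{\Xcal}\Bigl|f^{(0)}-\sum_t\gamma_tg_t\Bigr|\le Ce^{-\delta k},\qquad\sum_t|\gamma_t|\le CK^k .
\]
For $M=1$ one can take $K=14$ and $\delta=1/\kappa$, and on $\Fcal^+(\kappa)$ one can take $K=14$ and $\delta=1/\sqrt\kappa$. The weights and the shapes of the trees depend only on the class and on $k$. Applying a node map or an adjoint, or computing its coefficients for given vectors, takes $O(1)$ high-fidelity operations.
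\end{lemma}

\begin{proof}
Case 1: $M=1$. Let $S$ be symmetric with spectrum in $[1/\lambda,1]$, where $\lambda\ge2$. Let $R_\ell$ be the Chebyshev polynomial of degree $\ell$ for this interval, normalized by $R_\ell(0)=1$. Then $|R_\ell|\le2e^{-2\ell/\sqrt\lambda}$ on the interval. The roots are positive, so the absolute values of the coefficients sum to $R_\ell(-1)\le(2(3\lambda+1)/(\lambda-1))^\ell\le14^\ell$. The polynomial $(1-R_\ell(x))/x$, evaluated at $S$, is within $2\lambda e^{-2\ell/\sqrt\lambda}$ of $S^{-1}$.

On $\Fcal^+(\kappa)$, apply this to $u=-A^{-1}G_0$ with $S=A$, $\lambda=\kappa$ and $\ell=k$. In general, apply it to $u=-(A^TA)^{-1}A^TG_0$ with $S=A^TA$, $\lambda=\kappa^2$ and $\ell=\lfloor k/2\rfloor$. Each power of $S$ gives a path with at most $k$ nodes.

Case 2: $M\ge2$. Fix $\theta\in\Xcal$. For $t_0\in[0,1]$ put $A_{t_0}=\partial_uG(t_0\theta,u(t_0\theta))$. For complex $t$ with $|t-t_0|<\eta\le1$, consider the map $w\mapsto w-A_{t_0}^{-1}G(t\theta,w)$ on the complex ball of radius $\varrho\le1$ about $u(t_0\theta)$. Its derivative has norm at most $C(\varrho+\eta)$, and it moves the center by at most $C\eta$. Choose $\varrho$ and $\eta$, depending only on $M$ and $\kappa$, so that these bounds are at most $1/2$ and $\varrho/4$.

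The map then has a unique fixed point, which lies in the ball of radius $\varrho/2$ and is holomorphic in $t$. By continuity of $u$, the fixed point equals $u(t\theta)$ at all points of $[0,1]$ in the disc. The local extensions therefore agree on overlaps. Hence $F(t)=c^Tu(t\theta)$ is holomorphic and bounded by $2$ on $\Omega=\{t:\operatorname{dist}(t,[0,1])<\eta\}$.

We sum the Taylor series $F(t)=\sum_\ell F_\ell(\theta)t^\ell$ at $t=1$ by the classical device of conformal mapping. Let $\varphi$ map the unit disc onto $\Omega$ with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry, $\varphi$ has real coefficients and $x=\varphi^{-1}(1)\in(0,1)$. Put $L=\lfloor k/2\rfloor$. By Cauchy's estimate, the Taylor polynomial of degree $L$ of $F\circ\varphi$, evaluated at $x$, is within $2x^{L+1}/(1-x)$ of $F(1)=f^{(0)}(\theta)$. This value is $\sum_{\ell\le L}\beta_\ell F_\ell(\theta)$, where $\beta_\ell$ is the Taylor polynomial of degree $L$ of $\varphi^\ell$ at $x$. Since $|\varphi|\le2$, we have $|\beta_\ell|\le2^\ell/(1-x)$.

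It remains to expand $F_\ell$. The term $F_0=c^Tu(0)$ is a tree with one node. Expanding $G$ about $(0,u(0))$ and multiplying by $-A_0^{-1}$ shows that $w=u(t\theta)-u(0)$ satisfies
\[
w=\sum_{r=2}^MH_r[w,\dots,w]+t\sum_{r=0}^MH_r'(\theta)[w,\dots,w].
\]
Here $H_r$ is constant, $H_r'$ is linear in $\theta$, and all these $r$-linear maps have norm at most $C$ on $\Xcal$. By repeated substitution, the coefficient of $t^\ell$ in $w$ is the sum over all ordered trees that are labeled with these maps and have exactly $\ell$ primed nodes. All leaves are primed and every unprimed node has at least two children, so such a tree has at most $2\ell-1$ nodes. It is determined by its list of labels in preorder, so there are at most $(2M)^{2\ell}$ of them. Normalizing the node maps costs a factor of at most $C^k$ in each weight. The claim follows with $\delta=\min\{1,\frac12\log(1/x)\}$.
\end{proof}

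\subsection{Local reduced models from complex snapshots}

Let $\T$ be the complex unit circle. For a polynomial $P(z)=\sum_\nu P_\nu z^\nu$, the norms $\|P\|_r$ refer to the uniform distribution on $\T^d$, so that $\|P\|_2^2=\sum_\nu|P_\nu|^2$. The second assertion below is a weak form of an inequality of Bayart \cite{Ba02}.

\begin{lemma}\label{lm:decouple}
If $F(z,z')$ is a polynomial of total degree at most $k$, and $z,z'$ are independent and uniform on $\T^d$, then
\begin{equation}\label{eq:decouple}
\E|F(z,z)|^2\le2^k\,\E|F(z,z')|^2 .
\end{equation}
Moreover, $\|P\|_2\le2^k\|P\|_1$ for every polynomial $P$ of degree at most $k$.
\end{lemma}

\begin{proof}
The coefficient of $z^\nu$ in $F(z,z)$ is a sum of $\prod_j(\nu_j+1)\le2^k$ coefficients of $F$, and each coefficient of $F$ occurs once. The Cauchy--Schwarz inequality gives \eqref{eq:decouple}. For $F=P(z)P(z')$, which has degree at most $2k$, we obtain $\|P\|_4^4\le4^k\|P\|_2^4$. Now use H\"older's inequality $\|P\|_2^2\le\|P\|_1^{2/3}\|P\|_4^{4/3}$.
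\end{proof}

No dimension-independent version of \eqref{eq:decouple} holds for uniform real inputs, as $F(\theta,\theta')=\theta^T\theta'/d$ shows. This is why we train on complex inputs.

Fix a tree of size $k$ and an \emph{anchor} $a\in\Xcal$, and put $P_a(z)=g(a+z)$. The linear part $(T_v(\theta)-T_v(-\theta))/2$ of a node map has norm at most $1$ on $\Xcal$. Splitting $z$ and the arguments into real and imaginary parts gives, on complex vectors,
\begin{equation}\label{eq:Lambda}
\|T_v(a+z)\|\le\Lambda:=13\cdot2^{M/2}\qquad\text{for }\|z\|_\infty\le6 .
\end{equation}
Thus $|P_a|\le\Lambda^k$ on this polydisc. Cauchy's estimate for $t\mapsto P_a(z+t\omega)$, with suitable $\omega\in\T^d$, shows that $\sum_j|\partial_jP_a(z)|\le\Lambda^k$ on $\T^d$. For an integer $s\ge k$, we train a local model in three steps.

\begin{enumerate}
\item Repeat $s$ times: draw $z$ uniformly from $\T^d$, and select the index $j$ with probability $|\partial_jP_a(z)|/\Lambda^k$, or no index with the remaining probability. Let $J$ be the set of selected indices, and let $z_J$ denote $z$ with all other components set to zero.
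\item Draw $s^2$ new independent points $z$ from $\T^d$. For each node $v$, let $Q_v$ be the orthogonal projection onto the span of the real and imaginary parts of the snapshots $u_v(a+z_J)$.
\item Replace every $T_v$ by $Q_vT_v$. Let $\hat P_a(z)$ be the output of the new tree at $a+z_J$.
\end{enumerate}

The polynomial $\hat P_a$ has real coefficients and degree at most $k$, and it is also bounded by $\Lambda^k$ for $\|z\|_\infty\le6$. In orthonormal bases of the ranges of the $Q_v$, each node is an array of at most $(s+1)(2s^2)^{M+1}$ numbers in $[-1,1]$. Each gradient in Step~1 needs one forward and one adjoint sweep through the tree. Training, including orthonormalization and assembly of the arrays, therefore takes $O(ks^{2M+2})$ high-fidelity operations. One evaluation of $\hat P_a$ takes $O(ks^{2M+3})$ arithmetic operations.

The analysis of Step~1 follows the idea behind junta theorems \cite{DFKO07}. The projections are inserted one at a time, as in the truncation of tree tensor formats \cite{Gr10}.

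\begin{proposition}\label{prop:local}
For every anchor $a$, we have $\E\|P_a-\hat P_a\|_2^2\le5(4\Lambda^2)^k/s$.
\end{proposition}

\begin{proof}
Put $P^0(z)=P_a(z_J)$ and $b_j=\|\partial_jP_a\|_1/\Lambda^k$. Then $\sum_jb_j\le1$, and $j\notin J$ with probability $(1-b_j)^s$. Every monomial of $P_a-P^0$ contains a variable outside $J$, so $\|P_a-P^0\|_2^2\le\sum_{j\notin J}\|\partial_jP_a\|_2^2$. By Lemma~\ref{lm:decouple} and $b(1-b)^s\le1/s$,
\begin{equation}\label{eq:junta}
\E\|P_a-P^0\|_2^2\le(4\Lambda^2)^k\sum_jb_j^2(1-b_j)^s\le(4\Lambda^2)^k/s .
\end{equation}

Now condition on $J$. Number the nodes so that parents precede their children, and let $P^i$ be the output with projections inserted at the first $i$ nodes. Let $v$ be node $i$, and let its subtree have $k'$ nodes. No descendant of $v$ has been projected yet, and the output is linear in the state at $v$. Hence
\[
P^{i-1}(z)-P^i(z)=y(z)^T(I-Q_v)x(z),\qquad x(z)=u_v(a+z_J),
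\]
where the vector polynomial $y$ is determined by the nodes outside the subtree. The degrees of $x$ and $y$ are at most $k'$ and $k-k'$. For every outcome of the training, \eqref{eq:Lambda} gives $\|x\|\le\Lambda^{k'}$ and $\|y\|\le\Lambda^{k-k'}$ on $\T^d$.

Let $\Sigma=\E_z[x(z)x(z)^*]$, and let $\hat\Sigma$ be the corresponding average over the $s^2$ snapshots. By construction, $(I-Q_v)\hat\Sigma=0$. Apply \eqref{eq:decouple} to $y(z')^T(I-Q_v)x(z)$ and integrate over $z$ first:
\[
\|P^{i-1}-P^i\|_2^2\le2^k\Lambda^{2(k-k')}\|(I-Q_v)\Sigma(I-Q_v)\|\le2^k\Lambda^{2(k-k')}\|\Sigma-\hat\Sigma\|_F .
\]
The snapshots are independent, so $\E\|\Sigma-\hat\Sigma\|_F^2\le\Lambda^{4k'}/s^2$. Summing over the nodes gives $\E\|P^0-\hat P_a\|_2^2\le k^2(2\Lambda^2)^k/s$. Combine this with \eqref{eq:junta} and $2(4^k+k^22^k)\le5\cdot4^k$.
\end{proof}

\begin{rmk}
The proof controls only the operator norm of $(I-Q_v)\Sigma(I-Q_v)$. The mean-squared projection error of the state is the trace of this matrix, and it need not be small. This is how the construction avoids any assumption on Kolmogorov widths.
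\end{rmk}

\subsection{Recentering the local models}

We next transfer accuracy on $\T^d$ to accuracy under $\pi$. Put $h_{j,0}=1$ and, for $1\le i\le k$,
\[
h_{j,i}(x)=(x-a_j)^i-\E(\Theta_j-a_j)^i,\qquad
(\Rcal_aP)(\theta)=\sum_\nu P_\nu\prod_jh_{j,\nu_j}(\theta_j).
\]
The range of $(x-a_j)^i$ on $[-1,1]$ has length at most $(1-a_j)^i+(1+a_j)^i\le2^i$, so $|h_{j,i}|\le2^i$. This operator combines the anchored and the ANOVA decompositions \cite{KSWW10}. Averages of local Taylor expansions are also used in \cite[Section~3]{BCM17}, to bound Legendre coefficients.

To evaluate $\Rcal_aP$ without listing monomials, draw independent $\zeta_j=6e^{\mathrm i\phi_j}$, where $\phi_j$ takes each value $\phi\in\frac{2\pi}{2k+1}\{0,\dots,2k\}$ with probability
\begin{equation}\label{eq:zeta}
\frac1{2k+1}\Bigl(1+2\sum_{i=1}^k6^{-i}h_{j,i}(\theta_j)\cos(i\phi)\Bigr).
\end{equation}
These numbers sum to one, and they are nonnegative because $2\sum_{i\ge1}3^{-i}=1$.

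\begin{lemma}\label{lm:recenter}
Let $P$ and $g$ be polynomials of degree at most $k$, and let $\theta\in\Xcal$.
\begin{enumerate}
\item[(a)] For fixed $a$, we have $\E(\Rcal_aP)(\Theta)=P(0)$ and $\E|(\Rcal_aP)(\Theta)|^2\le8^k\|P\|_2^2$.
\item[(b)] If $a\sim\pi$ and $P_a=g(a+\cdot)$, then $\E_a(\Rcal_aP_a)(\theta)=g(\theta)$.
\item[(c)] For fixed $a$, we have $\E_\zeta P(\zeta)=(\Rcal_aP)(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The factors $h_{j,i}(\Theta_j)$ with $i\ge1$ are centered and are independent for different $j$. This gives the mean, and it shows that terms whose multi-indices have different supports are orthogonal. A given support $S$ belongs to $\binom{k}{|S|}\le2^k$ multi-indices of degree at most $k$, and each product is bounded by $2^k$. Apply the Cauchy--Schwarz inequality within each support.

(b) By linearity, take $g(\theta)=\theta^\nu$. The binomial theorem gives
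\[
(\Rcal_aP_a)(\theta)=\prod_j\bigl(\theta_j^{\nu_j}-\E\Theta_j^{\nu_j}+a_j^{\nu_j}\bigr),
\]
whose mean over the independent $a_j$ is $\theta^\nu$.

(c) Discrete Fourier orthogonality gives $\E\zeta_j^i=h_{j,i}(\theta_j)$ for $0\le i\le k$. Now use independence.
\end{proof}

\subsection{Accuracy and cost rates}

We can now state the main result. The classes covered are $\Fcal(M,\kappa)$ and $\Fcal^+(\kappa)$.

\begin{theorem}\label{thm:rates}
There is $\alpha=\alpha(M,\kappa)>0$ such that the following holds for every $d$, every product law $\pi$, every $f^{(0)}\in\Fcal(M,\kappa)$ and every $n\ge1$. With at most $n$ high-fidelity operations, one can train a model $f_n^{(1)}$ and compute its exact mean. One evaluation takes at most $n$ arithmetic operations, and
\begin{equation}\label{eq:rate}
\E|f^{(0)}(\Theta)-f_n^{(1)}(\Theta)|^2\le Cn^{-\alpha}.
\end{equation}
For every total budget $p\ge6$, covering training and sampling, this yields an unbiased estimator with
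\begin{equation}\label{eq:budget}
\MSE[\hat E]\le\frac Cp\,\min\{p,W\}^{-\alpha}.
\end{equation}
One can take $\alpha=1/(120\kappa)$ on $\Fcal(1,\kappa)$ and $\alpha=1/(120\sqrt\kappa)$ on $\Fcal^+(\kappa)$.
\end{theorem}

\begin{proof}
Consider one tree of size $k$ with output $g$. Draw $s$ independent anchors $a^1,\dots,a^s\sim\pi$, train a local model at each, and define
\[
\tilde g(\theta)=\frac1s\sum_{l=1}^s\operatorname{Re}\hat P_{a^l}(\zeta^l).
\]
The $\zeta^l$ are drawn independently at each call, from \eqref{eq:zeta} with anchor $a^l$. Only their components in the respective sets $J$ are needed. By Lemma~\ref{lm:recenter}(a,c), the mean of $\tilde g(\Theta)$ given the training is $s^{-1}\sum_l\hat P_{a^l}(0)$. We split the error as
\[
g-\tilde g=\Bigl(g-\frac1s\sum_l\Rcal_{a^l}P_{a^l}\Bigr)+\frac1s\sum_l\Rcal_{a^l}(P_{a^l}-\hat P_{a^l})+\frac1s\sum_l\bigl(\Rcal_{a^l}\hat P_{a^l}-\operatorname{Re}\hat P_{a^l}(\zeta^l)\bigr).
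\]
Given $\Theta$, the first term is an average of independent centered variables by Lemma~\ref{lm:recenter}(b). Its mean square is at most $(8\Lambda^2)^k/s$ by part (a). The second has mean square at most $5(32\Lambda^2)^k/s$, by convexity, part (a) and Proposition~\ref{prop:local}. The third has mean square at most $\Lambda^{2k}/s$ by part (c). Thus $\E|g(\Theta)-\tilde g(\Theta)|^2\le21(32\Lambda^2)^k/s$.

Do this for all trees in Lemma~\ref{lm:trees}, and set $f_n^{(1)}=\sum_t\gamma_t\tilde g_t$ and $K_1=32\Lambda^2K^2$. Minkowski's inequality gives
\[
\E|f^{(0)}(\Theta)-f_n^{(1)}(\Theta)|^2\le C\bigl(e^{-2\delta k}+K_1^k/s\bigr).
\]
For $s\ge K_1^2$, choose $k=\lfloor\log s/(2\log K_1)\rfloor$. The right-hand side is then at most $Cs^{-\delta/\log K_1}$. Since $kK^k\le K_1^k\le s$, both training and evaluation take at most $C_0s^{2M+5}$ operations of the respective kind, with $C_0$ depending only on the class. Take $s=\lfloor(n/C_0)^{1/(2M+6)}\rfloor$. This proves \eqref{eq:rate} with
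\[
\alpha=\frac{\delta}{(2M+6)\log K_1}.
\]
If $s<K_1^2$, then $n$ is bounded, and the zero model satisfies \eqref{eq:rate} after enlarging $C$. For $M=1$ we have $K_1=32\cdot338\cdot196<e^{15}$, which gives the stated exponents.

For \eqref{eq:budget}, train with $n=\lfloor\min\{p/2,W\}\rfloor$. Drawing an input and evaluating both models then costs at most three units, so \eqref{eq:cv} applies with $m=\lfloor p/6\rfloor$.
\end{proof}

\begin{rmk}
By \eqref{eq:corr}, the rates \eqref{eq:assumed} hold, in expectation over the training, with $c_1=C/\sigma_0^2$, $\beta=1$ and $c_2=1/W$. The factor $\sigma_0^{-2}$ appears because our bounds are absolute, with the output normalized by $|f^{(0)}|\le1$. They are to be compared with the worst-case MSE of standard Monte Carlo on the same class, which has order $1/p$. The training effort used in \eqref{eq:budget} stops growing with $p$, as in \cite{FPNJB}, but the guaranteed speedup at that point is a power of the cost $W$ of the code.
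\end{rmk}

\subsection{Learning from high-fidelity outputs only}

Theorem~\ref{thm:rates} needs access to the equations. If only high-fidelity evaluations are counted, then the same exponent can be reached without such access.

\begin{theorem}\label{thm:outputs}
Fix one of the classes in Theorem~\ref{thm:rates}, with its exponent $\alpha$. For every $n\ge2$, $d$ and product law $\pi$, there is an unbiased estimator that uses at most $n$ values of $f^{(0)}$ and satisfies $\MSE[\hat E]\le Cn^{-1-\alpha}$ on the class. Its inputs are drawn in advance, and each has law $\pi$.
\end{theorem}

\begin{proof}
We may assume that $n$ is large, because standard Monte Carlo covers bounded $n$. Let $s$ and $k$ be as in the preceding proof.

Step 1: a pool of inputs. Take a prime $D\in[n^2,2n^2]$. Draw $\xi_j,\xi_j'$ uniformly from $\mathbb Z_D$ and $U_{ij}$ uniformly from $(0,1)$, all independently. With $F_j^{-1}$ the quantile function of $\Theta_j$, put
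\[
r_{ij}=(i\xi_j+\xi_j')\bmod D,\qquad\theta_j^{(i)}=F_j^{-1}\bigl((r_{ij}+U_{ij})/D\bigr),\qquad y(i)=f^{(0)}(\theta^{(i)})
\]
for $i\in\mathbb Z_D$. The $\theta^{(i)}$ have law $\pi$ and are pairwise independent. Hence the average $\bar y$ over the pool has mean $\mu_0$ and variance at most $1/D$. Let $\|\cdot\|_D$ be the root mean square over $\mathbb Z_D$.

Step 2: a finite set of candidate models. Write $[x]=\lfloor sx\rfloor/s$ componentwise. Implicit differentiation gives $|f^{(0)}(\theta)-f^{(0)}([\theta])|\le(M+1)\kappa/s$. Apply Theorem~\ref{thm:rates} to the law of $[\Theta]$, and let $\bar f$ be the model with each $\operatorname{Re}\hat P_a(\zeta)$ replaced by its conditional mean $\Rcal_a\hat P_a$. By Jensen's inequality, we can fix an outcome of the training with
\[
\E|f^{(0)}(\Theta)-\bar f([\Theta])|^2\le Cn^{-\alpha}.
\]
This model is used only for comparison and is never computed.

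On the grid, $\bar f$ is described by $O(s^{2M+5})$ numbers of modulus $O(s)$. These are the weights, the reduced arrays and output vectors padded with zeros to full size, and, for each local model, the values of $h_{j,i}$, $j\in J$, at the $2s+1$ grid points. Each value of $\bar f$ is a sum of at most $s^{Ck}$ products of at most $2k+2$ of these numbers. Rounding them to multiples of $s^{-C'k}$, with $C'$ large enough, thus changes $\bar f$ by at most $1/s$. A rounded number has $O(\log^2n)$ bits.

The model reads at most $s^3$ components of the input, counted with repetition. For each of them, $[F_j^{-1}]$ is a nondecreasing step function with at most $2s$ jumps. Replacing $U_{ij}$ by $1/2$ therefore changes $[\theta_j^{(i)}]$ with probability at most $2s/D$. After this replacement, the sequence $([\theta_j^{(i)}])_{i\in\mathbb Z_D}$ belongs to a list of at most $D^2(D+1)^{2s}$ sequences, because it is determined by $\xi_j$, $\xi_j'$ and the positions of the jumps. The list does not depend on $d$, $\pi$ or $f^{(0)}$.

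Let $\Gcal$ consist of the functions on $\mathbb Z_D$ obtained from the formula for $\bar f$ with any rounded numbers and any sequences from the list, clipped to $[-1,1]$. Since $\alpha<1/(2M+6)$,
\begin{equation}\label{eq:net}
\log|\Gcal|\le Cs^{2M+5}\log^2n\le Cn^{1-\alpha},\qquad
\E\min_{g\in\Gcal}\|y-g\|_D^2\le C\bigl(n^{-\alpha}+s^{-2}+s^4/D\bigr)\le Cn^{-\alpha}.
\end{equation}

Step 3: training and sampling. Condition on the pool. Evaluate $y$ at $m=\lfloor n/2\rfloor$ independent uniform indices, and let $\hat g$ be a least-squares fit in $\Gcal$. Let $\ell_g=(y-g)^2/4\in[0,1]$, with pool average $\bar\ell_g$ and sample average $\hat\ell_g$. From $e^{-x}\le1-x/2$ on $[0,1]$, we get $\E\exp(m(\bar\ell_g/2-\hat\ell_g))\le1$ for each $g$. Summing over $\Gcal$ and using Jensen's inequality gives $\E[\bar\ell_{\hat g}/2-\hat\ell_{\hat g}]\le\log|\Gcal|/m$. Also, $\E\hat\ell_{\hat g}\le\min_g\bar\ell_g$. Averaging over the pool and using \eqref{eq:net}, we obtain $\E\|y-\hat g\|_D^2\le Cn^{-\alpha}$.

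Let $\hat E$ be the pool average of $\hat g$ plus the average of $y-\hat g$ at $m$ new uniform indices. Its mean, given the pool and the training, is $\bar y$. Hence it is unbiased, and $\MSE[\hat E]\le1/D+Cn^{-\alpha}/m$.
\end{proof}

The fit in Step~3 is an exhaustive search. Unlike Theorem~\ref{thm:rates}, Theorem~\ref{thm:outputs} makes no claim about arithmetic cost.

\section{Lower bounds and discussion}\label{sec:lower}

We first show that the exponents for linear systems have the right order in $\kappa$. We then examine holomorphy, linear quadrature, and two types of low-fidelity models used in \cite{FPNJB}, namely sparse polynomials and reduced bases.

\subsection{Setup}

Put $q=(\kappa-1)/(\kappa+1)$. Let $B(\theta)$ be affine with norm at most $1$ on $\Xcal$, and let $x,y$ be unit vectors. Taking $A=(I-qB)/(1+q)$, $G_0=-x/\kappa$ and $c=y$ shows that
\begin{equation}\label{eq:resolvent}
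(1-q)\,y^T(I-qB(\theta))^{-1}x
\end{equation}
belongs to $\Fcal(1,\kappa)$, and to $\Fcal^+(\kappa)$ if $B$ is symmetric. Given affine matrices $B_1,\dots,B_\ell$ with norm at most $1$ on $\Xcal$, let $L$ be the block matrix with these blocks on its first subdiagonal. With $B=L$, and with $x$ and $y$ placed in the first and last block, we find
\begin{equation}\label{eq:chain}
(1-q)q^\ell\,y^TB_\ell(\theta)\cdots B_1(\theta)x\in\Fcal(1,\kappa).
\end{equation}
For fixed $d$, both classes are convex. To form a convex combination, take the direct sum of the systems and scale $G_0$ and $c$ by the square roots of the weights.

The next lemma is a Gaussian version of a rank argument that is familiar from lower bounds for quadrature; see \cite{HKNV21} for related bounds.

\begin{lemma}\label{lm:trace}
Let $Z\in\R^{D\times D}$ have independent standard normal entries, and let $\mathcal E$ be a set of probability at least $0.9$. Every randomized algorithm that estimates $\tr Z$ from $n\le D/2$ adaptively chosen values $w_i^TZw_i$ has MSE at least $D/16$ for some $Z\in\mathcal E$.
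\end{lemma}

\begin{proof}
Given the random choices of the algorithm and the answers, $Z$ is still standard Gaussian on the orthogonal complement of the span of the $w_iw_i^T$. Every matrix in this span has rank at most $n$, so its squared Frobenius distance from $I$ is at least $D-n$. Thus $\tr Z$ is conditionally normal with variance at least $D/2$. The squared error is then at least $D/8$ with probability at least $0.6$, and this event intersects $\{Z\in\mathcal E\}$ with probability at least $1/2$.
\end{proof}

\subsection{The exponent for linear systems}

\begin{theorem}\label{thm:lower}
Let $\kappa\ge9$, and let $\delta=1/\kappa$ for $\Fcal(1,\kappa)$ and $\delta=1/\sqrt\kappa$ for $\Fcal^+(\kappa)$. For every $n\ge1$ there is a $d$ such that, with $\pi$ uniform on $\{-1,1\}^d$, every adaptive randomized algorithm that evaluates $f^{(0)}$ at $n$ points of $\Xcal$ has MSE at least $C^{-1}n^{-1-25\delta}$ for some model in the class.
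\end{theorem}

\begin{proof}
Choose $d$ with $D=2^d\in[2n,4n)$, and put
\[
R(t)=\frac12\begin{pmatrix}1+t&t-1\\1-t&1+t\end{pmatrix},\qquad\phi(\theta)=\bigotimes_{j=1}^dR(\theta_j)e_1\in\R^D .
\]
The matrix $R(t)$ is $\sqrt{(1+t^2)/2}$ times a rotation. Let $w(\theta)$ be the entrywise square of $\phi(\theta)$, and let $S\in\{-1,1\}^{D\times D}$.

Start from $x=e_1^{\otimes2d}$. Applying the matrices $R(\theta_j)$ to one tensor factor at a time produces $\phi\otimes\phi$ in $2d$ steps. In the last of these steps, also multiply by the diagonal matrix that holds the entries of $S$. Then apply the transposes of the $2d$ matrices $R(\theta_j)$ in reverse order. This defines $\ell=4d$ affine factors with
\[
x^TB_\ell(\theta)\cdots B_1(\theta)x=w(\theta)^TSw(\theta).
\]
Each factor has the form $B_i=\lambda_iO_i$, where $O_i$ is orthogonal and $\lambda_i(\theta)\in(0,1]$ does not depend on $S$. All $\lambda_i$ equal $1$ at the vertices of $\Xcal$.

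Use \eqref{eq:resolvent} with $B=L$ for $\Fcal(1,\kappa)$ and $B=(L+L^T)/2$ for $\Fcal^+(\kappa)$. Conjugation by $\diag(I,O_1,O_2O_1,\dots)$ turns the blocks of $L$ into $\lambda_iI$. In both cases, the output is therefore
\[
f_S(\theta)=(1-q)\,\Gamma(\theta)\,w(\theta)^TSw(\theta),
\]
where $\Gamma$ does not depend on $S$ and takes one value $\Gamma_0$ at all vertices. By convexity, $f_S$ belongs to the class for every $S\in[-1,1]^{D\times D}$.

Let $\tau=(1-\delta)/(1+\delta)\ge1/2$. In the first case, $q=\tau$ and $\Gamma_0=\tau^\ell$. In the second case, $\tau+1/\tau=2/q$, and $\Gamma_0$ is the corner entry of the inverse of the tridiagonal matrix of order $\ell+1$ with entries $-q/2,1,-q/2$. Cramer's rule gives
\[
\Gamma_0=\frac2q\Bigl(\sum_{i=0}^{\ell+1}\tau^{\ell+1-2i}\Bigr)^{-1}\ge\frac{\tau^\ell}{\ell+2}.
\]

At the vertices, $w$ runs through the standard basis of $\R^D$, so $\E f_S(\Theta)=(1-q)\Gamma_0\tr S/D$. Put $S=Z/t$ with $t^2=2\log(20D^2)$. By a union bound, all entries of $S$ lie in $[-1,1]$ with probability at least $0.9$. Lemma~\ref{lm:trace} now gives a model with
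\[
\MSE\ge\frac{(1-q)^2\tau^{8d}}{16(4d+2)^2t^2D}.
\]
By convexity, $\log_2(1/\tau)\le3\delta$ for $\delta\le1/3$, so $\tau^{8d}\ge D^{-24\delta}$. The logarithmic factors are at most $CD^\delta$.
\end{proof}

\subsection{Sparse polynomials, linear quadrature rules, and holomorphy}

The following bounds exclude every gain of the form $n^{-\alpha}$, because $e^{-C\sqrt{\log n}}$ decays more slowly than any power. Part (a) covers sparse-grid polynomial spaces with downward closed index sets. Part (b) covers randomized quasi-Monte Carlo and stratified sampling. The models in (a) and (b) are the forrelation polynomials of Aaronson and Ambainis \cite{AA18}.

\begin{proposition}\label{prop:classical}
For every $n\ge2$ there is a $d$ such that the following hold with $\pi$ uniform on $\Xcal$.
\begin{enumerate}
\item[(a)] Some $f^{(0)}\in\Fcal(1,\kappa)$ has squared $L_2(\pi)$ distance at least $e^{-C\sqrt{\log n}}$ from every linear combination of $n$ tensor-product Legendre polynomials.
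\item[(b)] Every rule $\sum_{i=1}^n\omega_if^{(0)}(\theta^{(i)})$, whose random nodes and weights do not depend on $f^{(0)}$, has MSE at least $n^{-1}e^{-C\sqrt{\log n}}$ for some $f^{(0)}\in\Fcal(1,\kappa)$.
\item[(c)] Let $R>1$. Every adaptive randomized algorithm with $n$ evaluations in $\Xcal$ has MSE at least $n^{-1}e^{-C_R\sqrt{\log n}}$ for some function that is holomorphic and bounded by $1$ on $\{z\in\mathbb C^d:\|z\|_\infty<R\}$. Here $C_R$ depends only on $R$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $k=\lceil\sqrt{\log_2(2n)}\rceil$, $b=2^k$, $d=kb$ and $D=b^k$, so that $2n\le D\le4^kn$. Split $\theta$ into blocks $\theta^{[1]},\dots,\theta^{[k]}\in\R^b$, and let $w(\theta)=\theta^{[1]}\otimes\dots\otimes\theta^{[k]}$. Then $\E[ww^T]=3^{-k}I$. Let $H$ be an orthogonal $b\times b$ matrix with entries $\pm b^{-1/2}$, and take $x=He_1$ and $y=e_1$ in \eqref{eq:chain}.

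(a) Take $B_i=H\diag(\theta^{[i]})$ for $i\le k$. The output is $(1-q)q^k(bD)^{-1/2}$ times a signed sum of the $D$ entries of $w$. These entries are distinct Legendre polynomials of equal norm. Any $n$ Legendre polynomials miss at least half of the variance, which is $(1-q)^2q^{2k}3^{-k}/b$.

(b) Put $\theta^{[k+i]}=\theta^{[i]}$, and take $B_i=H\diag(\epsilon^{[i]})\diag(\theta^{[i]})$ for $i\le2k$, with independent uniform sign vectors $\epsilon^{[i]}$. The output is $(1-q)q^{2k}b^{-1/2}D^{-1}w^TS_\epsilon w$, where the $D^2$ entries of $S_\epsilon$ are orthonormal random variables. For fixed nodes and weights, the squared error averaged over the signs is
\[
\frac{(1-q)^2q^{4k}}{bD^2}\Bigl\|\sum_{i=1}^n\omega_iw(\theta^{(i)})w(\theta^{(i)})^T-3^{-k}I\Bigr\|_F^2\ge\frac{(1-q)^2q^{4k}9^{-k}}{2bD},
\]
because the sum has rank at most $D/2$. Average over the rule and choose the worst signs.

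(c) Let $Z$ be as in Lemma~\ref{lm:trace}, viewed as a $2k$-linear form on $\R^b$. At each of the $2^{2kb}$ choices of sign vectors, its value is normal with standard deviation $D$. With probability at least $0.9$, the form is therefore bounded by $3D\sqrt{kb}$ on the product of real cubes. Splitting into real and imaginary parts then bounds $w^TZw$ on the polydisc by $t=3(2R)^{2k}D\sqrt{kb}$. The function $w^TZw/t$ has mean $3^{-k}\tr Z/t$, and Lemma~\ref{lm:trace} gives the lower bound $9^{-k}D/(16t^2)$.
\end{proof}

Part (c) shows that Theorem~\ref{thm:outputs} cannot be deduced from holomorphy of the output, on which much of the existing theory rests. It depends on the output being generated by equations of bounded degree.

\subsection{Reduced basis models}

Galerkin models can fail completely, even if they are judged only by their correlation.

\begin{proposition}\label{prop:rb}
For every $n$ there is a model in $\Fcal^+(\kappa)$ with uniform inputs such that $1-\rho_1^2\ge C^{-1}$ for the Galerkin model on every space of dimension at most $n$ that contains the nominal state $u(0)$.
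\end{proposition}

\begin{proof}
Write the input as $(\theta_0,\vartheta)$ with $\vartheta\in[-1,1]^d$. Use \eqref{eq:resolvent} with $x=y=e_1$ and
\[
B=\frac12\begin{pmatrix}0&\vartheta^T/\sqrt d\\ \vartheta/\sqrt d&\theta_0I\end{pmatrix}.
\]
The state $u(0)$ is a multiple of $e_1$, so an admissible space is $\operatorname{span}(e_1)\oplus V$ with $V\subset\R^d$ of dimension $r<n$. Let $Q$ project orthogonally onto $V$. By a Schur complement, the Galerkin output is
\[
f_V=\frac{1-q}{1-\gamma X},\qquad X=\frac{\|Q\vartheta\|^2}d\le1,\qquad\gamma=\frac{q^2}{4-2q\theta_0}\le\frac12,
\]
and $f^{(0)}$ is the case $Q=I$. We have $\E X=r/(3d)$ and $\E X^2\le r^2/(3d^2)$, because $\E(v^T\vartheta)^4\le1/3$ for unit vectors $v$. Uniformly in $V$ and $\theta_0$, it follows that
\[
\E[f_V\mid\theta_0]=(1-q)\Bigl(1+\frac r{3d}\bigl(\gamma+O(n/d)\bigr)\Bigr),\qquad
\E[f^{(0)}\mid\theta_0]=\frac{1-q}{1-\gamma/3}+O(d^{-1/2}).
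\]
The functions $1$, $\gamma$ and $(1-\gamma/3)^{-1}$ of $\theta_0$ are linearly independent. Conditional expectation is a contraction in $L_2$, so the minimum in \eqref{eq:corr} is at least $C^{-1}$ once $d/n$ is large. Finally, $\sigma_0^2\le1$.
\end{proof}

The examples in this section are worst cases of the classes and are not discretized diffusion problems. They do not exclude that the classical methods succeed on narrower families of equations.

\section{Conclusions}

For stable polynomial equations with affine, independent, bounded inputs, the accuracy and cost rates that context-aware multi-fidelity estimation assumes follow from well-posedness. Training then improves the worst-case Monte Carlo error by a power of the training effort, however many inputs there are and however their influence is distributed. For linear systems, the best exponent has the same order in the condition number as the convergence exponent of Chebyshev iteration. The gain comes from low-fidelity models that are built for their use in an estimator: their means are known exactly, and their reduced spaces need not resolve the state.

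The proven exponents are small and the constants are large, so the results establish what is possible in principle, and we make no claim about practical performance. Three questions remain open: the exact exponent, its dependence on $\kappa$ for nonlinear equations, and whether the saturation of \eqref{eq:budget} at budgets of order $W$ can be avoided when all arithmetic is counted.

\begin{thebibliography}{99}\small

\bibitem{AA18} S.~Aaronson and A.~Ambainis. Forrelation: A problem that optimally separates quantum from classical computing. \emph{SIAM J. Comput.}, 47, 2018.

\bibitem{ADEP24} S.~Arunachalam, A.~Dutt, F.~Escudero Guti\'errez, and C.~Palazuelos. Learning low-degree quantum objects. arXiv:2405.10933, 2024.

\bibitem{BCM17} M.~Bachmayr, A.~Cohen, and G.~Migliorati. Sparse polynomial approximation of parametric elliptic PDEs. Part I: affine coefficients. \emph{ESAIM Math. Model. Numer. Anal.}, 51, 2017.

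\bibitem{Ba02} F.~Bayart. Hardy spaces of Dirichlet series and their composition operators. \emph{Monatsh. Math.}, 136, 2002.

\bibitem{Bi11} P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. \emph{SIAM J. Math. Anal.}, 43, 2011.

\bibitem{BCLY23} J.~Blanchet, H.~Chen, Y.~Lu, and L.~Ying. When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality. arXiv:2305.16527, 2023.

\bibitem{BRR80} F.~Brezzi, J.~Rappaz, and P.-A. Raviart. Finite dimensional approximation of nonlinear problems. Part I: Branches of nonsingular solutions. \emph{Numer. Math.}, 36, 1980.

\bibitem{CCS15} A.~Chkifa, A.~Cohen, and C.~Schwab. Breaking the curse of dimensionality in sparse polynomial approximation of parametric PDEs. \emph{J. Math. Pures Appl.}, 103, 2015.

\bibitem{CDS11} A.~Cohen, R.~DeVore, and C.~Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDEs. \emph{Anal. Appl.}, 9, 2011.

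\bibitem{DFKO07} I.~Dinur, E.~Friedgut, G.~Kindler, and R.~O'Donnell. On the Fourier tails of bounded functions over the discrete cube. \emph{Israel J. Math.}, 160, 2007.

\bibitem{DNPS26} D.~D\~ung, V.~K. Nguyen, D.~T. Pham, and C.~Schwab. Approximation of PDE solution manifolds: Sparse-grid interpolation and quadrature. arXiv:2601.22825, 2026.

\bibitem{EI22} A.~Eskenazis and P.~Ivanisvili. Learning low-degree functions from a logarithmic number of random queries. In \emph{Proc. 54th ACM Symposium on Theory of Computing}, 2022.

\bibitem{FPNJB} I.-G. Farca\c{s}, B.~Peherstorfer, F.~Jenko, T.~Neckel, and H.-J. Bungartz. Context-aware learning of hierarchies of low-fidelity models for multi-fidelity uncertainty quantification. arXiv:2211.10835, 2022.

\bibitem{Gr10} L.~Grasedyck. Hierarchical singular value decomposition of tensors. \emph{SIAM J. Matrix Anal. Appl.}, 31, 2010.

\bibitem{HKNV21} A.~Hinrichs, D.~Krieg, E.~Novak, and J.~Vyb\'{\i}ral. Lower bounds for the error of quadrature formulas for Hilbert spaces. \emph{J. Complexity}, 65, 2021.

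\bibitem{KSS12} F.~Y. Kuo, C.~Schwab, and I.~H. Sloan. Quasi-Monte Carlo finite element methods for a class of elliptic partial differential equations with random coefficients. \emph{SIAM J. Numer. Anal.}, 50, 2012.

\bibitem{KSWW10} F.~Y. Kuo, I.~H. Sloan, G.~W. Wasilkowski, and H.~Wo\'zniakowski. On decompositions of multivariate functions. \emph{Math. Comp.}, 79, 2010.

\bibitem{Pe19} B.~Peherstorfer. Multifidelity Monte Carlo estimation with adaptive low-fidelity models. \emph{SIAM/ASA J. Uncertain. Quantif.}, 7, 2019.

\bibitem{PWG16} B.~Peherstorfer, K.~Willcox, and M.~Gunzburger. Optimal model management for multifidelity Monte Carlo estimation. \emph{SIAM J. Sci. Comput.}, 38, 2016.

\bibitem{SWZ26} C.~Schwab, J.~Westermann, and J.~Zech. Operator surrogates. arXiv:2610.18210, 2026.

\end{thebibliography}

\end{document}
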